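\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ycal}{\mathcal{Y}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\title{The Exact Price of Misalignment in AI-Assisted Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who decides with the help of a classifier can be expected to follow a monotone policy: the more confident she or the classifier is in a positive outcome, the more inclined she is to act. For binary decisions and labels, Corvelo Benz and Gomez Rodriguez showed that some monotone policy is near-optimal if the two confidence values are approximately aligned. However, their bound leaves open how much utility misalignment can really cost. In this paper, we determine the worst-case cost exactly, for binary labels, any number of decisions and every degree of alignment. For example, $\alpha$-alignment costs at most $\alpha-\alpha^2/2$ in accuracy, where the previous bound was $5\alpha/2$, and this cannot be improved even for perfectly calibrated classifiers. We then extend the guarantee, with optimal constants, to ordinal and real-valued labels. Further, we show that an average-case alignment error bounds the cost from above and from below, again with optimal constants. Finally, we show that our worst-case cost is also the long-run minimax regret per round of learning to decide, whether or not the learner is restricted to monotone policies.
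\end{abstract}

\section{Introduction}

Classifiers that support doctors, lenders or admissions officers usually report a confidence value, which the expert must combine with her own judgment. Calibrating this value does not ensure that the combination works well~\cite{vodrahalli}. Corvelo Benz and Gomez Rodriguez~\cite{cg23} explained why: a rational expert acts monotonically in her own confidence and in the classifier's, and every such policy may be suboptimal. Their main theorem~\cite[Theorem~5]{cg23} provides a remedy. For binary decisions $t$, binary labels $y$ and a utility $u(t,y)$, if the confidence values are \emph{$\alpha$-aligned}, then some monotone policy loses at most
\begin{equation}\label{eq:old}
\alpha\cdot\Big[u(1,1)-u(0,1)+\tfrac32\big(u(0,0)-u(1,0)\big)\Big]
\end{equation}
in expected utility against the optimal policy.

This theorem has since motivated a human subject study~\cite{cg25}, and a recent analysis of learning to decide relies on it whenever alignment is imperfect~\cite[Appendix~B]{csg26}. To our knowledge, Eq.~\ref{eq:old} is still the best guarantee available. However, it has no matching lower bound. It does not cover non-binary decisions or labels, an extension left open in~\cite[Section~7]{cg23}. It also says nothing about the average alignment errors that all three papers report in their experiments. Our goal is to address these three issues.

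\xhdr{Our contributions}
We separate the size $\alpha$ of the alignment violations from the probability $\beta$ of the instances that are exempt from alignment, so that the notion of~\cite{cg23} is the case $\beta=\alpha/2$. For binary labels, we define an explicit quantity $\Gamma_u(\alpha,\beta)$ and first show that all monotone policies may lose this much, and that calibration does not help (Theorem~\ref{th:lower}). Then, in our main result, we show that some monotone policy always loses at most $\Gamma_u(\alpha,\beta)$ (Theorem~\ref{th:main}). This improves Eq.~\ref{eq:old} for every utility and every $\alpha>0$, and it allows for any number of decisions. For ordinal and real-valued labels, we give a bound with optimal constants (Theorem~\ref{th:general}). Next, we show that a small expected alignment error is necessary and, for a fixed number of human confidence levels, sufficient for monotone policies to be near-optimal for all binary utilities (Theorem~\ref{th:eae}). Finally, we show that the minimax regret of learning to take binary decisions over $N$ rounds is of order $\Gamma_u(\alpha,\beta)N+\sqrt{|\Hcal|N}$, where $\Hcal$ is the set of human confidence levels, and that the coefficient of $N$ is exact (Theorems~\ref{th:learn} and~\ref{th:learnlower}).

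\xhdr{Further related work}
Our work draws on three classical lines of research. The first is monotone comparative statics: under perfect alignment, Theorem~\ref{th:general} reduces to the monotonicity of maximizers under increasing differences~\cite{topkis}. The second is isotonic regression, from which we borrow running-supremum envelopes~\cite{ubhaya} and the optimality of the least squares fit at all thresholds~\cite{rwd,jmz}. The third is bipartite ranking. For a single score, our expected alignment error is, up to normalization, the excess ranking risk~\cite{clv}, and Narasimhan and Agarwal~\cite{na} bounded the loss of the best threshold in terms of its square root. The upper bound in Theorem~\ref{th:eae} is a sharp counterpart of theirs for two confidence values. Our work also relates to calibration decision loss~\cite{huwu,gstt}, which measures how much post-processing a single predictor gains over trusting it. In contrast, we compare the best monotone policy with the best unrestricted one.

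\section{A Causal Model of AI-Assisted Decision Making with Ordered Decisions}

We adopt the structural causal model $\Mcal$ of~\cite{cg23}, but let decisions and labels range over compact sets $\Tcal,\Ycal\subset\mathbb{R}$. An exogenous variable $D$ determines the label $Y$, the features $X$, and further features $V$ that only the decision maker sees. Her confidence $H$, the classifier's confidence $B$ and her decision $T$ are
\[
H=f_H(X,V,Q),\qquad B=f_B(X,H),\qquad T=\pi(H,B,W),
\]
where $D$, $Q$ and $W$ are independent. Here, $H$ lies in a finite totally ordered set $\Hcal$ and $B$ lies in a Borel set $\Bcal\subseteq[0,1]$. Every joint distribution of $(X,H,Y)$ arises in this way, by taking $V=H$. We write $S=(H,B)$, and $(h,b)\preceq(h',b')$ if $h\le h'$ and $b\le b'$.

We assume that the utility $u:\Tcal\times\Ycal\to\mathbb{R}$ is continuous and that higher labels favor higher decisions, i.e.,
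\begin{equation}\label{eq:id}
y\mapsto u(t',y)-u(t,y)\ \text{ is nondecreasing whenever } t\le t'.
\end{equation}
Then, $d(t)=u(t,\max\Ycal)-u(t,\min\Ycal)$ is nondecreasing, and $\Delta=d(\max\Tcal)-d(\min\Tcal)$ measures what is at stake. With binary labels, any finite set of decisions can be ordered so that Eq.~\ref{eq:id} holds.

By the \emph{binary setting}, we mean that $\Tcal=\Ycal=\{0,1\}$, $u(1,1)>u(0,1)$ and $u(0,0)>u(1,0)$. This includes all utilities considered in~\cite{cg23}. In this setting,
\begin{equation}\label{eq:c}
u(1,y)-u(0,y)=\Delta\cdot(y-c),\qquad\text{where}\quad c=\frac{u(0,0)-u(1,0)}{\Delta}\in(0,1),
\end{equation}
the bound in Eq.~\ref{eq:old} equals $\alpha\Delta(1+c/2)$, and we write $\kappa=\min\{c,1-c\}$.

\begin{definition}[Monotone policy~\cite{cg23}]
A policy $\pi$ is monotone if $\pi(s,w)\le\pi(s',w)$ for all $s\preceq s'$ and all $w$.
\end{definition}

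Let $\pi^*$ be optimal among all policies. The quantity we study is
\[
\gap(\Mcal)=\EE_{\pi^*}[u(T,Y)]-\sup_{\pi\text{ monotone}}\EE_\pi[u(T,Y)].
\]

\begin{definition}[Human-alignment]\label{def:align}
Let $\alpha,\beta\in[0,1]$. The process $\Mcal$ is $(\alpha,\beta)$-aligned if there is an event $G$, determined by $(X,H)$, with $P(G\mid H=h)\ge1-\beta$ for all $h$, such that the conditional distributions $P_s$ of $Y$ given $S=s$ and $G$ satisfy
\[
P_s(Y>y)-P_{s'}(Y>y)\le\alpha\qquad\text{for all } y \text{ and all } s\preceq s' \text{ in }\Ccal,
\]
where $\Ccal$ is a set that contains $S$ almost surely on $G$.
\end{definition}

For binary labels, $(\alpha,\alpha/2)$-alignment is the $\alpha$-alignment of~\cite{cg23},\footnote{We read the set sizes in~\cite[Definition~4]{cg23} as probabilities, as the proof of the main theorem there does.} and $(\alpha,0)$-alignment says that the maximum alignment error of~\cite{cg23,cg25,csg26} is at most $\alpha$.

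\section{Limits of AI-Assisted Decision Making Under Imperfect Alignment}

Let $\Ycal=\{0,1\}$. For $p\in[0,1]$, write $u(t,p)=u(t,0)+p\,d(t)$ for the expected utility of $t$ when $P(Y=1)=p$, and let $u^*(p)=\max_tu(t,p)$, which is convex and Lipschitz. Consider two groups of instances, of relative sizes $\lambda$ and $1-\lambda$, with positive rates $p\ge q$. If the first group receives the \emph{lower} confidence values, a monotone policy can do no better than to treat both groups alike. It then loses
\[
J(p,q,\lambda)=\lambda u^*(p)+(1-\lambda)u^*(q)-u^*(\lambda p+(1-\lambda)q).
\]
Two cases of this loss matter:
\[
\omega(\alpha)=\max_{0\le p-q\le\alpha,\ \lambda\in[0,1]}J(p,q,\lambda)\qquad\text{and}\qquad\phi(x)=J(1,0,x).
\]
The first is the worst reversal that alignment tolerates. The second is a complete reversal, which is possible if one of the two groups is exempt from alignment. Dividing the population among such reversals gives
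\begin{equation}\label{eq:Gamma}
\Gamma_u(\alpha,\beta)=\max\Big\{m_1\phi(x_1)+m_2\,\omega(\alpha)+m_3\phi(x_3)\ :\ m_1x_1+m_3(1-x_3)\le\beta\Big\},
\end{equation}
where the maximum is over weights $m_1,m_2,m_3\ge0$ that sum to one and over $0\le x_1\le\frac12\le x_3\le1$. The following negative result shows that this loss does occur.\footnote{We defer all proofs to Appendix~\ref{app}.}

\begin{theorem}\label{th:lower}
Let $\Ycal=\{0,1\}$, let $u$ satisfy Eq.~\ref{eq:id} and let $\alpha,\beta\in[0,1]$.
\begin{enumerate}
\item[(a)] For every $\Hcal$, there is an $(\alpha,\beta)$-aligned process with $\gap(\Mcal)\ge\Gamma_u(\alpha,\beta)$.
\item[(b)] For every $\epsilon>0$, there are a set $\Hcal$ and an $(\alpha,\beta)$-aligned process with $\gap(\Mcal)\ge\Gamma_u(\alpha,\beta)-\epsilon$ in which $B=P(Y=1\mid X)$ and $P(Y=1\mid H=h)$ is nondecreasing in $h$.
\end{enumerate}
\end{theorem}

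In part (b), the classifier is perfectly calibrated and the human confidence is monotone in the sense of~\cite{cg23}. Under these conditions, it was known that the gap can be positive~\cite[Theorem~3]{cg23}. We reuse the idea, from that proof, of reversing neighboring human confidence levels at a common value of $B$.

\section{AI-Assisted Decision Making Under Imperfect Alignment}

Our main result is that no aligned process is worse than those in Theorem~\ref{th:lower}.

\begin{theorem}\label{th:main}
Let $\Ycal=\{0,1\}$, let $u$ satisfy Eq.~\ref{eq:id} and let $\Mcal$ be $(\alpha,\beta)$-aligned. Then, there is a deterministic monotone policy $\pi$ with
\[
\EE_{\pi^*}[u(T,Y)]\le\EE_\pi[u(T,Y)]+\Gamma_u(\alpha,\beta).
\]
Hence, the largest gap of an $(\alpha,\beta)$-aligned process is exactly $\Gamma_u(\alpha,\beta)$.
\end{theorem}

In the proof, we use the dual of Eq.~\ref{eq:Gamma} to set one loss budget for aligned instances and a larger one for exempt instances. Within an ordered family of randomized decisions, those that meet a budget form an interval. We show that two such intervals can only be in the wrong order if the dual constraints are violated, so a monotone selection exists. In the binary setting, the result has a closed form.

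\begin{corollary}\label{cor:binary}
In the binary setting, with $\rho=\min\{1,\beta/\kappa\}$,
\[
\Gamma_u(\alpha,\beta)=(1-\rho)\,\omega(\alpha)+\rho\,\Delta\kappa(1-\kappa),\qquad
\omega(\alpha)=\begin{cases}\Delta\alpha/4&\text{if }\alpha\le2\kappa,\\ \Delta\kappa(1-\kappa/\alpha)&\text{otherwise.}\end{cases}
\]
In particular, under the hypotheses of~\cite[Theorem~5]{cg23}, the optimal replacement for $\alpha\Delta(1+c/2)$ is
\[
\Gamma_u(\alpha,\alpha/2)=\begin{cases}\alpha\Delta\left(\dfrac34-\dfrac\kappa2-\dfrac{\alpha}{8\kappa}\right)&\text{if }\alpha\le2\kappa,\\[2mm] \Delta\kappa(1-\kappa)&\text{otherwise.}\end{cases}
\]
\end{corollary}

With richer decisions, even the order in $\alpha$ can change. For $\Tcal=[0,1]$ and $u(t,y)=-(t-y)^2$, we have $J(p,q,\lambda)=\lambda(1-\lambda)(p-q)^2$, and so $\Gamma_u(\alpha,0)=\omega(\alpha)=\alpha^2/4$. Next, we drop the assumption that the label is binary.

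\begin{theorem}\label{th:general}
Let $\Tcal,\Ycal\subset\mathbb{R}$ be compact, let $u$ satisfy Eq.~\ref{eq:id} and let $\Mcal$ be $(\alpha,\beta)$-aligned. Then, there is a deterministic monotone policy $\pi$ with
\[
\EE_{\pi^*}[u(T,Y)]\le\EE_\pi[u(T,Y)]+\frac{\alpha\Delta}{4}+\beta\max_{t,t',y}\,[u(t,y)-u(t',y)].
\]
\end{theorem}

The bound does not depend on the number of decisions, labels or confidence values. Neither coefficient can be lowered: by Corollary~\ref{cor:binary}, the bound is attained in the binary setting if $\beta=0$ and $\alpha\le2\kappa$, and if $\alpha=0$ and $\beta\le\kappa$. For $\beta=0$, it is also attained by $u(t,y)=-|t-y|$ on $[0,1]^2$. Indeed, here $\Delta=2$ and, on labels in $\{0,1\}$, the function $u^*$ differs from that of accuracy by a constant. Table~\ref{tab} collects these examples.

\begin{table}[h]
\centering
\caption{Worst-case loss of the best monotone policy. In the second row, specializing the proof in~\cite{cg23} to $\beta=0$ would give $2\alpha$.}\label{tab}
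\begin{tabular}{lccccc}
\toprule
Utility&$\Tcal$&$\Ycal$&$\beta$&Eq.~\ref{eq:old}&Exact value\\
\midrule
$\one\{t=y\}$&$\{0,1\}$&$\{0,1\}$&$\alpha/2$&$5\alpha/2$&$\alpha-\alpha^2/2$\\
$\one\{t=y\}$&$\{0,1\}$&$\{0,1\}$&$0$&$5\alpha/2$&$\alpha/2$\\
$-(t-y)^2$&$[0,1]$&$\{0,1\}$&$0$&not covered&$\alpha^2/4$\\
$-|t-y|$&$[0,1]$&$[0,1]$&$0$&not covered&$\alpha/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{AI-Assisted Decision Making Under Alignment in Expectation}

The results above concern the worst process with a given degree of alignment. For the binary setting, we now give a quantity that bounds the gap of \emph{each} process from both sides. Let $p(s)=P(Y=1\mid S=s)$.

\begin{definition}[Expected alignment error]
With $S'$ an independent copy of $S$, let
\[
\Ecal=\EE\big[(p(S)-p(S'))_+\,\one\{S\preceq S'\}\big].
\]
\end{definition}

This is the empirical metric of the same name in~\cite{cg23}, except that we weight pairs of confidence values by their probability. If $S$ is uniform on a finite grid, the two agree within a factor of four. By Eq.~\ref{eq:c}, $\gap(\Mcal)/\Delta$ depends on the utility only through $c$, and we denote it by $g(c)$. Further, let $k=\min\{|\Hcal|,|\Bcal|\}$.

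\begin{theorem}\label{th:eae}
In the binary setting, every process satisfies
\[
g(c)\le\sqrt{2k\,c(1-c)\,\Ecal}\quad\text{for all }c\in(0,1),\qquad\text{and}\qquad\sup_{c\in(0,1)}g(c)\ge\frac{\Ecal}{2}.
\]
The constant in the first inequality is optimal for every $k$ and $c$, and the constant $1/2$ in the second is optimal.
\end{theorem}

The first inequality needs no bound on individual violations. The second shows that a process with a large expected alignment error always harms a rational decision maker with a suitable utility.

\section{Achieving the Optimal Guarantee via Learning}

The policies above depend on the unknown distribution. Following~\cite{csg26}, suppose that the decision maker faces $N$ independent realizations of the process. In round $n$, she sees $S_n$, takes a decision $T_n$ and then sees $Y_n$. Her regret is
\[
\mathrm{Reg}_N=N\,\EE_{\pi^*}[u(T,Y)]-\sum_{n=1}^N\EE[u(T_n,Y_n)].
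\]

\begin{theorem}\label{th:learn}
Let $\Tcal=\{t_0<\dots<t_m\}$ and $M=\sum_{j=1}^m\max_y|u(t_j,y)-u(t_{j-1},y)|$. A learner who always follows a deterministic monotone policy with the highest utility on the past rounds has
\[
\mathrm{Reg}_N\le N\gap(\Mcal)+4M\sqrt{kN}.
\]
\end{theorem}

Each of Theorems~\ref{th:main},~\ref{th:general} and~\ref{th:eae} bounds the first term. One may hope to reduce this term by also trying non-monotone policies. However, if the classifier may report any value in $[0,1]$, this is impossible in the worst case.

\begin{theorem}\label{th:learnlower}
Let $\Ycal=\{0,1\}$ and $\Bcal=[0,1]$. Fix $\Hcal$, $N$, a utility satisfying Eq.~\ref{eq:id} and any learner, monotone or not.
\begin{enumerate}
\item[(a)] The supremum of $\mathrm{Reg}_N$ over $(\alpha,\beta)$-aligned processes is at least $N\,\Gamma_u(\alpha,\beta)$.
\item[(b)] In the binary setting, if $N\ge|\Hcal|/\kappa$, some $(0,0)$-aligned process has $\mathrm{Reg}_N\ge\frac{\Delta}{24}\sqrt{\kappa|\Hcal|N}$.
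\end{enumerate}
\end{theorem}

Thus, for binary labels and finitely many decisions, the minimax regret per round converges to $\Gamma_u(\alpha,\beta)$. The square-root terms follow from standard symmetrization and hypercube arguments~\cite{dgl}. Under perfect alignment, they replace the bound $O(\sqrt{|\Hcal|N\log N})$ of~\cite{csg26} by the optimal rate $\sqrt{|\Hcal|N}$.\footnote{The same paper states a rate $O(\sqrt{N\log N})$ for $\sqrt{|\Hcal|}=O(\log N)$ and countable $\Bcal$. Since the processes in part (b) use finitely many values of $B$, the constant in that rate cannot be uniform over this range of $|\Hcal|$.}

\section{Discussion and Limitations}

\xhdr{Decision making setting}
Our exact formula needs binary labels. For more labels, Theorem~\ref{th:general} has optimal constants, but we have not found the worst case for each individual utility. We do not treat unordered labels or learning from partial feedback.

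\xhdr{Confidence values}
In Theorem~\ref{th:lower}(b), the number of human confidence levels grows as $\epsilon\to0$. If there are only a few levels, calibration may lower the worst case, and we leave open by how much.

\xhdr{Human behavior}
Our results are theoretical. They describe the best monotone policy and an idealized learner. How close people come to either is a question for studies such as~\cite{cg25}.

\section{Conclusions}

We have determined how much utility imperfect alignment can cost a rational decision maker when labels are binary, and we have shown that neither calibration nor non-monotone learning lowers this cost in the worst case. We have also given guarantees with optimal constants for ordered labels and for alignment in expectation.

\appendix
\section{Proofs}\label{app}

A function on $\Hcal\times[0,1]$ that is monotone with respect to $\preceq$ is Borel, because it is monotone in $b$ for each $h$. We use this without further comment.

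\subsection{Additional Lemmas}

In this subsection, $\Ycal=\{0,1\}$. Note that $\phi$ is concave, with $\phi(0)=\phi(1)=0$.

\begin{lemma}[Reversed pairs]\label{lem:pair}
Let $p\ge q$ and $\lambda\in[0,1]$. Then, $J(p,q,\lambda)\le\phi(\lambda)$ and, for all $t\le t'$,
\[
\lambda\,[u^*(p)-u(t,p)]+(1-\lambda)\,[u^*(q)-u(t',q)]\ge J(p,q,\lambda).
\]
\end{lemma}
\begin{proof}
Let $x=\lambda p+(1-\lambda)q\in[q,p]$. The one-sided derivatives of $J$ in $p$ and $q$ are $\lambda[(u^*)'(p)-(u^*)'(x)]\ge0$ and $(1-\lambda)[(u^*)'(q)-(u^*)'(x)]\le0$. Raising $p$ to $1$ and lowering $q$ to $0$ gives the first claim. The second follows from
\[
\lambda u(t,p)+(1-\lambda)u(t',q)=\lambda u(t,x)+(1-\lambda)u(t',x)+\lambda(1-\lambda)(p-q)(d(t)-d(t'))\le u^*(x).\qedhere
\]
\end{proof}

\begin{lemma}[Loss budgets]\label{lem:dual}
There are $\nu\ge\omega(\alpha)$ and $\eta\ge0$ such that $\nu+\eta\beta=\Gamma_u(\alpha,\beta)$ and $\phi(x)\le\nu+\eta\min\{x,1-x\}$ for all $x\in[0,1]$.
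\end{lemma}
\begin{proof}
Let $K\subset\mathbb{R}^2$ be the compact set formed by $(0,\omega(\alpha))$ and the points $(\min\{x,1-x\},\phi(x))$. In a convex combination of these points, replace all $x\le\frac12$ by their weighted mean, and likewise all $x>\frac12$. This keeps the first coordinate and, by concavity, does not decrease the second. Hence,
\[
\Gamma_u(\alpha,\beta)=\max_{(e,v)\in\conv K}\ \inf_{\eta\ge0}\,[v+\eta(\beta-e)]=\inf_{\eta\ge0}\Big[\eta\beta+\max_{(e,v)\in K}(v-\eta e)\Big].
\]
The second equality is the minimax theorem for a function that is affine in each argument, on two convex sets of which one is compact. All chord slopes of $u^*$ lie in an interval of length $\Delta$, so $\phi(x)\le\Delta\min\{x,1-x\}$. The inner maximum therefore equals $\omega(\alpha)$ for all $\eta\ge\Delta$, and the infimum is attained at some $\eta\in[0,\Delta]$. Let $\nu$ be the inner maximum at this $\eta$.
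\end{proof}

Given a maximizer of Eq.~\ref{eq:Gamma}, we define three \emph{blocks} $(p_i,q_i,\lambda_i)$. For $i\in\{1,3\}$, the block is $(1,0,x_i)$. For $i=2$, it is a triple that attains $\omega(\alpha)$, and we let $x_2=\lambda_2p_2+(1-\lambda_2)q_2$. Thus, block $i$ has mean $x_i$ and, with $J_i=J(p_i,q_i,\lambda_i)$, we have $\sum_im_iJ_i=\Gamma_u(\alpha,\beta)$.

\begin{lemma}[Ordered blocks]\label{lem:order}
The maximizer and the blocks can be chosen so that either $m_2=0$, or $x_1\le x_2\le x_3$ and $0<x_2<1$.
\end{lemma}
\begin{proof}
Write $\omega=\omega(\alpha)$. If $\omega=0$, take $p_2=q_2=\frac12$. Otherwise, $q_2<x_2<p_2$. Suppose that $x_1>x_2$; the case $x_3<x_2$ is symmetric. If $m_1=0$, set $x_1=0$ and we are done, so let $m_1>0$.

Let $\ell$ be the line through $(q_2,u^*(q_2)-\omega)$ and $(p_2,u^*(p_2)-\omega)$. By the optimality of $\lambda_2$, the convex function $r=u^*-\ell$ is nonnegative on $[q_2,p_2]$ and vanishes at $x_2$. Hence, $r\ge0$ on $[0,1]$ and $r(0)\ge r(q_2)=\omega$. Since $\phi+r$ is affine and $\phi(0)=0$,
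\[
\phi(x_2)-\frac{x_2}{x_1}\phi(x_1)=\frac{x_2}{x_1}r(x_1)+\Big(1-\frac{x_2}{x_1}\Big)r(0)\ge\Big(1-\frac{x_2}{x_1}\Big)\omega.
\]
So the inequality $\phi(x)\ge\frac{x}{x_1}\phi(x_1)+(1-\frac{x}{x_1})\omega$ holds at $x=x_2$. It is trivial at $x=x_1$ and, by concavity, it holds in between.

Now, move weight $\delta$ from $m_2$ to $m_1$ and replace $x_1$ by $x=m_1x_1/(m_1+\delta)$. The constraint in Eq.~\ref{eq:Gamma} is unaffected. As long as $x\ge x_2$, we have $(m_1+\delta)\phi(x)\ge m_1\phi(x_1)+\delta\omega$, so the objective does not decrease. Increase $\delta$ until $\delta=m_2$ or $x=x_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\xhdr{Common construction}
Draw a block $I$ with $P(I=i)=m_i$. Then, draw a type $Z$, which is $+$ with probability $\lambda_I$ and $-$ otherwise. Let $H$ be independent of $(I,Z)$. We will choose $X$ so that $(X,H)$ determines $(I,Z)$. Given $(X,H)$, let $Y=1$ with probability $p_I$ if $Z=+$ and $q_I$ if $Z=-$. Let $G$ be the complement of $\{I=1,Z=+\}\cup\{I=3,Z=-\}$, so that $P(G^c\mid H=h)=m_1x_1+m_3(1-x_3)\le\beta$.

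On $G$, the positive rate is $0$ in block 1, lies in $[q_2,p_2]$ in block 2, and is $1$ in block 3. Therefore, the process is $(\alpha,\beta)$-aligned whenever the values of $B$ in each block are smaller than those in later blocks.

\xhdr{Part (a)}
Let $X=(I,Z)$, and let $B$ be strictly increasing along $(1,+),(1,-),(2,+),(2,-),(3,+),(3,-)$. For fixed values of $H$ and $W$, a monotone policy decides no higher on $(i,+)$ than on $(i,-)$. By Lemma~\ref{lem:pair}, it loses at least $\sum_im_iJ_i=\Gamma_u(\alpha,\beta)$.

\xhdr{Part (b)}
Take the blocks of Lemma~\ref{lem:order} and discard those of weight zero. Multiply $x_1$ and $1-x_3$ by a factor slightly below one. The constraint in Eq.~\ref{eq:Gamma} still holds, the block means become strictly increasing, and $\sum_im_iJ_i\ge\Gamma_u(\alpha,\beta)-\epsilon/2$ by continuity.

Let $\Hcal=\{1,\dots,2n\}$ and $P(H=h)=(1+(-1)^h\delta)/(2n)$, for a small $\delta>0$. Let $C=1$ if $Z=+$ and $H$ is odd, or if $Z=-$ and $H$ is even, and let $C=0$ otherwise. Set $X=(I,C)$ and $B=P(Y=1\mid X)$. Since $H$ is independent of $Y$, the probability $P(Y=1\mid H=h)$ is constant in $h$.

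Given $I=i$, observing $C=1$ multiplies the odds of $Z=+$ by $(1-\delta)/(1+\delta)$, and observing $C=0$ multiplies them by the reciprocal. This has two consequences. First, the values of $B$ in block $i$ tend to $x_i$ as $\delta\to0$, so the process is $(\alpha,\beta)$-aligned for small $\delta$. Second, if $J_i>0$, then $p_i>q_i$ and $0<\lambda_i<1$, so the two values of $B$ in block $i$ differ and $(H,B)$ reveals $Z$ there.

For such a block and $h<2n$, the cells $\{I=i,Z=+,H=h\}$ and $\{I=i,Z=-,H=h+1\}$ have the same $C$ and hence the same $B$. A monotone policy thus decides no higher on the first than on the second. Their probabilities are at least $\lambda_i$ and $1-\lambda_i$ times $m_i(1-\delta)/(2n)$, respectively. These pairs of cells are disjoint, and the loss is nonnegative at every value of $S$. Lemma~\ref{lem:pair} gives
\[
\gap(\Mcal)\ge(1-\delta)\Big(1-\frac1{2n}\Big)\sum_im_iJ_i.
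\]
Taking $n$ large and $\delta$ small completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:main}}

It suffices to find a monotone policy that meets the bound using an auxiliary independent noise $W$, uniform on $[0,1]$. Some fixed value of $W$ then does at least as well as the average.

\xhdr{An ordered family of randomized decisions}
Let $A=\{(d(t),u(t,0)):t\in\Tcal\}$ and $\Sigma=[d(\min\Tcal),d(\max\Tcal)]$. For $\sigma\in\Sigma$, let $\psi(\sigma)=\max\{a:(\sigma,a)\in\conv A\}$. This function is concave and continuous, and
\[
u^*(p)=\max_{\sigma\in\Sigma}\,[\psi(\sigma)+\sigma p].
\]
The set $\Sigma_0=\{\sigma:(\sigma,\psi(\sigma))\in A\}$ is closed and contains the endpoints of $\Sigma$, and $\psi$ is affine on each interval of $\Sigma\setminus\Sigma_0$. For $\sigma\in\Sigma_0$, pick a decision $\tau(\sigma)$ that realizes the point $(\sigma,\psi(\sigma))$. As $d$ is nondecreasing, $\tau$ is increasing.

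Let $\tau(\sigma,w)=\tau(\sigma)$ on $\Sigma_0$. For $\sigma\notin\Sigma_0$, let $\sigma^-<\sigma<\sigma^+$ be the nearest points of $\Sigma_0$. Let $\tau(\sigma,w)=\tau(\sigma^+)$ if $w<(\sigma-\sigma^-)/(\sigma^+-\sigma^-)$, and $\tau(\sigma,w)=\tau(\sigma^-)$ otherwise. Then, $\tau(\sigma,w)$ is nondecreasing in $\sigma$ for each $w$, and its expected loss at positive rate $p$ is
\[
r(\sigma,p):=u^*(p)-\EE[u(\tau(\sigma,W),p)]=u^*(p)-\psi(\sigma)-\sigma p.
\]
This is a continuous convex function of $\sigma$ with minimum zero. Hence, for $a\ge0$, the set $\{\sigma:r(\sigma,p)\le a\}$ is a nonempty interval $[L_a(p),R_a(p)]$.

\xhdr{Intervals in the wrong order}
We claim that, for all $p,q\in[0,1]$ and $a,a'\ge0$,
\begin{equation}\label{eq:cross}
L_a(p)>R_{a'}(q)\quad\Longrightarrow\quad p>q\ \text{ and }\ J(p,q,\lambda)>\lambda a+(1-\lambda)a'\ \text{ for some }\lambda\in(0,1).
\end{equation}
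Write $L=L_a(p)$ and pick $\sigma$ with $R_{a'}(q)<\sigma<L$. Then, $r(\sigma,p)>a$ and $r(\sigma,q)>a'$. Since $\sigma$ is interior to $\Sigma$ and $\psi$ is concave, there is a real $x$ such that $\sigma$ maximizes $\sigma'\mapsto\psi(\sigma')+\sigma'x$. Thus,
\[
\psi(L)+Lx\le\psi(\sigma)+\sigma x\qquad\text{and}\qquad\psi(L)+Lp>\psi(\sigma)+\sigma p,
\]
where the second inequality restates $r(L,p)\le a<r(\sigma,p)$. Subtracting gives $(L-\sigma)(p-x)>0$, so $x<p$. The same argument with $R_{a'}(q)$ gives $x>q$. Write $x=\lambda p+(1-\lambda)q$. Since $u^*(x)=\psi(\sigma)+\sigma x$,
\[
J(p,q,\lambda)=\lambda r(\sigma,p)+(1-\lambda)r(\sigma,q)>\lambda a+(1-\lambda)a',
\]
which proves the claim. Now, take $\nu$ and $\eta$ from Lemma~\ref{lem:dual} and let $\bar\nu=\nu+\eta$. We obtain
\begin{align}
L_\nu(p)&\le R_\nu(q)&&\text{whenever }p-q\le\alpha,\label{eq:f1}\\
L_{\bar\nu}(p)&\le R_\nu(q)\quad\text{and}\quad L_\nu(p)\le R_{\bar\nu}(q)&&\text{for all }p,q\in[0,1].\label{eq:f2}
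\end{align}
Indeed, if Eq.~\ref{eq:f1} failed, Eq.~\ref{eq:cross} would give $\omega(\alpha)>\nu$. If Eq.~\ref{eq:f2} failed, Eq.~\ref{eq:cross} and Lemma~\ref{lem:pair} would give $\phi(\lambda)>\nu+\eta\lambda$ or $\phi(\lambda)>\nu+\eta(1-\lambda)$. Each of these contradicts Lemma~\ref{lem:dual}.

\xhdr{The monotone policy}
With the notation of Definition~\ref{def:align}, let $p_s=P_s(Y=1)$ and
\[
\sigma(s)=\sup\Big(\{L_{\bar\nu}(0),L_{\bar\nu}(1)\}\cup\{L_\nu(p_{s'}):s'\in\Ccal,\ s'\preceq s\}\Big).
\]
The set on the right grows with $s$, so $\pi(s,w)=\tau(\sigma(s),w)$ is a monotone policy.

Let $s\in\Ccal$. By alignment and Eqs.~\ref{eq:f1} and~\ref{eq:f2}, every element of the set is at most $R_\nu(p_s)$, and $L_\nu(p_s)$ is one of them. Hence, $r(\sigma(s),p_s)\le\nu$.

Now, let $s$ be arbitrary and $y\in\{0,1\}$. By Eq.~\ref{eq:f2} and $R_\nu(y)\le R_{\bar\nu}(y)$, every element of the set is at most $R_{\bar\nu}(y)$, and $L_{\bar\nu}(y)$ is one of them. Hence, $r(\sigma(s),y)\le\bar\nu$.

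Finally, no policy has expected utility above $\EE[u^*(p_S)\one_G]+\EE[u^*(Y)\one_{G^c}]$. Since $W$ is independent of $(S,Y,\one_G)$,
\[
\EE_{\pi^*}[u(T,Y)]-\EE_\pi[u(T,Y)]\le\EE[r(\sigma(S),p_S)\one_G]+\EE[r(\sigma(S),Y)\one_{G^c}]\le\nu+\eta P(G^c)\le\Gamma_u(\alpha,\beta).
\]
The last assertion of the theorem follows from Theorem~\ref{th:lower}(a).\qed

\subsection{Proof of Corollary~\ref{cor:binary}}

By Eq.~\ref{eq:c}, $u^*(p)=u(0,p)+\Delta(p-c)_+$. Thus, $J(p,q,\lambda)=0$ for $p\ge q$ unless $a=p-c$ and $a'=c-q$ are both positive. In that case, $J=\Delta\min\{\lambda a,(1-\lambda)a'\}$, whose maximum over $\lambda$ is $\Delta aa'/(a+a')$. This increases in $a$ and $a'$. Under the constraints $a\le1-c$, $a'\le c$ and $a+a'\le\alpha$, it is largest when $a+a'=\alpha$ and $\min\{a,a'\}=\min\{\alpha/2,\kappa\}$. This gives the formula for $\omega(\alpha)$.

Let $v=\Delta\kappa(1-\kappa)\ge\omega(\alpha)$ and $\gamma(e)=\omega(\alpha)+(v-\omega(\alpha))\min\{1,e/\kappa\}$, which is concave and nondecreasing. For $e=\min\{x,1-x\}$,
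\[
\phi(x)=\Delta\min\{(1-c)x,\,c(1-x)\}\le v\min\{1,e/\kappa\}\le\gamma(e).
\]
By Jensen's inequality, the objective in Eq.~\ref{eq:Gamma} is at most $\gamma(\beta)=(1-\rho)\omega(\alpha)+\rho v$. This value is attained by $m_2=1-\rho$ together with $(m_1,x_1)=(\rho,c)$ if $c\le\frac12$, and with $(m_3,x_3)=(\rho,c)$ otherwise. Substituting $\beta=\alpha/2$ gives the last formula.\qed

\subsection{Proof of Theorem~\ref{th:general}}

As before, we may use a noise $W$ that is uniform on $[0,1]$.

\xhdr{The monotone policy}
Define a distribution $\bar P_s$ by
\[
\bar P_s(Y>y)=\sup\{P_{s'}(Y>y):s'\in\Ccal,\ s'\preceq s\},
\]
and let $\bar P_s$ be the point mass at $\min\Ycal$ if there is no such $s'$. A supremum of nonincreasing right-continuous functions is nonincreasing and right-continuous, and this one is constant across each interval of $\mathbb{R}\setminus\Ycal$. So $\bar P_s$ is indeed a distribution on $\Ycal$. By construction, $\bar P_s(Y>y)$ is monotone in $s$. By alignment, $0\le\bar P_s(Y>y)-P_s(Y>y)\le\alpha$ for $s\in\Ccal$.

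Let $\mu_s(t)$ and $\bar\mu_s(t)$ be the expectations of $u(t,Y)$ under $P_s$ and $\bar P_s$. For $t\le t'$, the function $\chi=u(t',\cdot)-u(t,\cdot)$ is continuous and nondecreasing, with $\max\chi-\min\chi=d(t')-d(t)$. Its expectation under any distribution $P'$ is $\min\chi+\int_{\min\chi}^{\max\chi}P'(\chi(Y)>a)\,da$, and each event $\{\chi(Y)>a\}$ has the form $\{Y>y\}$. Therefore, $\bar\mu_s(t')-\bar\mu_s(t)$ is monotone in $s$ and, for $s\in\Ccal$, the error $e_s=\bar\mu_s-\mu_s$ satisfies
\begin{equation}\label{eq:err}
0\le e_s(t')-e_s(t)\le\alpha\,(d(t')-d(t)).
\end{equation}
Let $\pi(s,w)$ be the smallest maximizer of $t\mapsto\bar\mu_s(t)-\alpha w\,d(t)$. It is Borel, since the objective is continuous in $t$ and Borel in $(s,w)$. At $(s,w)$, the decision $\pi(s,w)$ is strictly better than every smaller decision, and this remains true if $s$ increases or $w$ decreases. Hence, $\pi$ is monotone in $s$ and nonincreasing in $w$.

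\xhdr{Bounding the loss}
Fix $s\in\Ccal$ and a maximizer $t^*$ of $\mu_s$. Let $t_w=\pi(s,w)$ and $\delta(w)=\alpha(d(t_w)-d(t^*))$. The function $\delta$ is nonincreasing, and its values differ by at most $\alpha\Delta$. Let $\delta_+$ and $\delta_-$ be its positive and negative parts, and let
\[
\Phi(w)=\max_t\big\{\bar\mu_s(t)-\bar\mu_s(t^*)-\alpha w(d(t)-d(t^*))\big\}=\bar\mu_s(t_w)-\bar\mu_s(t^*)-w\delta(w).
\]
Taking $t=t^*$ shows that $\Phi\ge0$. As a maximum of affine functions with bounded slopes, $\Phi$ is convex and Lipschitz, with $\Phi'=-\delta$ almost everywhere. By Eq.~\ref{eq:err}, $e_s(t_w)-e_s(t^*)\le\delta_+(w)$, and so
\[
\mu_s(t^*)-\mu_s(t_w)\le\delta_+(w)-w\delta(w)-\Phi(w).
\]
Choose $w_0\in[0,1]$ with $\delta\ge0$ on $[0,w_0)$ and $\delta\le0$ on $(w_0,1]$. Since $\Phi(w)\ge\Phi(w)-\Phi(w_0)=\int_w^{w_0}\delta$, Fubini's theorem gives $\int_0^1\Phi\ge\int_0^1[w\delta_+(w)+(1-w)\delta_-(w)]\,dw$. Therefore,
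\[
\int_0^1[\mu_s(t^*)-\mu_s(t_w)]\,dw\le\int_0^1(1-2w)\delta(w)\,dw=\int_0^{1/2}(1-2w)[\delta(w)-\delta(1-w)]\,dw\le\frac{\alpha\Delta}4.
\]
This bounds the expected loss against $\pi^*$ conditional on $G$. On $G^c$, which has probability at most $\beta$, the loss is at most $\max_{t,t',y}[u(t,y)-u(t',y)]$.\qed

\subsection{Proof of Theorem~\ref{th:eae}}

\xhdr{Upper bound}
Define the measures $\mu^+(A)=\EE[(p(S)-c)_+\one\{S\in A\}]$ and $\mu^-(A)=\EE[(c-p(S))_+\one\{S\in A\}]$. By Eq.~\ref{eq:c}, the policy that decides $1$ exactly on $A$ loses $\Delta[\mu^+(A^c)+\mu^-(A)]$. Let $F(s)=\mu^+\{s':s'\preceq s\}$, which is monotone. Since $aa'\le c(1-c)(a+a')$ for $a\in[0,1-c]$ and $a'\in[0,c]$,
\[
\int F\,d\mu^-=\EE\big[(p(S)-c)_+(c-p(S'))_+\one\{S\preceq S'\}\big]\le c(1-c)\Ecal.
\]
Partition $\Hcal\times\Bcal$ into $k$ chains, by rows or by columns, and let $z\ge0$. Within one chain, the set $\{F\le z\}$ is empty or an increasing countable union of initial segments $\{s'\preceq s_j\}$ with $F(s_j)\le z$. Each segment has $\mu^+$-measure at most $z$. Hence, $\mu^+\{F\le z\}\le kz$. Averaging over the monotone policies $A=\{F>z\}$, with $z$ uniform on $[0,z_0]$, gives
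\[
g(c)\le\frac{kz_0}2+\frac1{z_0}\int_0^\infty\mu^-\{F>z\}\,dz\le\frac{kz_0}2+\frac{c(1-c)\Ecal}{z_0}.
\]
The infimum over $z_0>0$ is $\sqrt{2kc(1-c)\Ecal}$.

\xhdr{Lower bound}
Let $f$ minimize $\EE[(p(S)-f(S))^2]$ over monotone functions $f:\Hcal\times[0,1]\to[0,1]$. A minimizer exists because, by Helly's selection theorem, a minimizing sequence has a pointwise convergent subsequence. Since clipping to $[0,1]$ does not increase the error, $f$ is optimal among all bounded monotone functions. We write $p,f$ for $p(S),f(S)$ and $p',f'$ for $p(S'),f(S')$.

For small $\epsilon>0$, the function $f+\epsilon\zeta$ is monotone if $\zeta$ is bounded and monotone, and $f\pm\epsilon\theta(f)$ is monotone if $\theta$ is Lipschitz. Differentiating at $\epsilon=0$ gives the classical conditions
\[
\EE[(p-f)\zeta(S)]\le0\qquad\text{and}\qquad\EE[p\mid f]=f.
\]
For a monotone policy $\pi$, take $\zeta(s)=\EE[\pi(s,W)]$. Then, $\EE[(p-c)\zeta(S)]\le\EE[(f-c)\zeta(S)]\le\EE(f-c)_+$, and so
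\[
g(c)\ge\gamma(c):=\EE(p-c)_+-\EE(f-c)_+=\EE(c-p)_+-\EE(c-f)_+,
\]
where the equality uses $\EE p=\EE f$. Also, $\gamma(0)=\gamma(1)=0$. Since $S\preceq S'$ implies $f\le f'$, and $\EE[p-p'\mid f,f']=f-f'$,
\begin{align*}
\Ecal&\le\EE(p-p')_+-\EE[(p-p')\one\{f>f'\}]=\EE(p-p')_+-\EE(f-f')_+\\
&=\big[\EE(p-p')_+-\EE(f-p')_+\big]+\big[\EE(f-p')_+-\EE(f-f')_+\big]=\EE\gamma(p')+\EE\gamma(f)\le2\sup_cg(c).
\end{align*}

\xhdr{Optimality of the constants}
Give each of $k$ human confidence levels its own $2n$ values of $B$, with higher levels using smaller values, so that cells of different levels are incomparable. Within each level, let $p$ alternate $1,0,\dots,1,0$ as $B$ increases. Give probability $c/(kn)$ to each cell with $p=1$ and $(1-c)/(kn)$ to each cell with $p=0$. Lemma~\ref{lem:pair}, applied to consecutive pairs, gives $g(c)\ge c(1-c)$, while $\Ecal=c(1-c)(1+1/n)/(2k)$. So the ratio of the two sides of the upper bound tends to one as $n\to\infty$.

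For the lower bound, let $H$ be constant and let $B$ take three increasing values, with probabilities $\epsilon,1-2\epsilon,\epsilon$ and positive rates $1,\frac12,0$. Then, $\Ecal=\epsilon-\epsilon^2$, while a constant policy shows that $g(c)\le\epsilon/2$ for every $c$.\qed

\subsection{Proof of Theorem~\ref{th:learn}}

Let $U(\pi)$ be the expected utility of a deterministic policy, let $U_n(\pi)$ be its average utility on the first $n\ge1$ rounds, and let $\hat\pi$ be the (measurably chosen) policy used in round $n+1$. For every fixed monotone $\pi$, we have $U(\pi)=\EE U_n(\pi)\le\EE U_n(\hat\pi)$. So the regret in round $n+1$ is at most $\gap(\Mcal)+\EE[U_n(\hat\pi)-U(\hat\pi)]$.

Let $\chi_j=u(t_j,\cdot)-u(t_{j-1},\cdot)$, so that $u(\hat\pi(s),y)=u(t_0,y)+\sum_j\one\{\hat\pi(s)\ge t_j\}\chi_j(y)$. Partition $\Hcal\times\Bcal$ into $k$ chains. The set $\{\hat\pi\ge t_j\}$ meets each chain in a final segment. By symmetrization, with independent uniform signs $\xi_i$,
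\[
\EE[U_n(\hat\pi)-U(\hat\pi)]\le\frac2n\sum_{j=1}^m\sum_{l=1}^k\EE\sup_A\sum_{i=1}^n\xi_i\one\{S_i\in A\}\chi_j(Y_i),
\]
where $A$ ranges over the final segments of chain $l$.

Condition on the data, and list the $n_l$ observations in chain $l$ in decreasing order. The supremum is then at most the largest of the partial sums $Z_0=0,Z_1,\dots,Z_{n_l}$ of the independent symmetric variables $\xi_i\chi_j(Y_i)$. L\'evy's inequality, $P(\max_iZ_i\ge a)\le2P(Z_{n_l}\ge a)$ for $a>0$, bounds its expectation by $\EE|Z_{n_l}|\le\sqrt{n_l}\max|\chi_j|$. Since $\sum_l\sqrt{n_l}\le\sqrt{kn}$, the display is at most $2M\sqrt{k/n}$. The first round costs at most $M$, and $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N-1$. Summing over the rounds completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:learnlower}}

\xhdr{Part (a)}
We use the common construction of Appendix~\ref{app:lower}. For an integer $K>N$, round $\lambda_1$ and $\lambda_2$ down and $\lambda_3$ up to multiples $\lambda_i'$ of $1/K$. This does not increase $P(G^c)$. Give each block $K$ equally likely values of $B$, with smaller values for earlier blocks, and let $X=B$ be independent of $H$. In each block $i$, independently, assign type $+$ to a uniformly random set of $\lambda_i'K$ values and type $-$ to the others. Every outcome of this choice is an $(\alpha,\beta)$-aligned process. As $K\to\infty$, its optimal expected utility tends to $\sum_im_i[\lambda_iu^*(p_i)+(1-\lambda_i)u^*(q_i)]$.

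Reveal to the learner the types of all values seen in earlier rounds. In any round, the current value is new with probability at least $1-N/K$. If it is new and lies in block $i$, then, given all that the learner knows, it has type $+$ with probability within $N/(K-N)$ of $\lambda_i'$. Averaged over the random process, her expected utility in this round is therefore at most $\sum_im_iu^*(x_i)+o(1)$. Hence, some process has regret at least $N\sum_im_iJ_i-o(1)=N\Gamma_u(\alpha,\beta)-o(1)$.

\xhdr{Part (b)}
Here, $k=|\Hcal|$. Let $S$ be uniform on $s_j=(h_j,b_j)$, $j=1,\dots,k$, where $h_1<\dots<h_k$ and $b_1>\dots>b_k$. Let $\epsilon=\frac16\sqrt{\kappa k/N}\le\kappa/6$ and, for $\xi\in\{-1,1\}^k$, let $p(s_j)=c+\xi_j\epsilon$. No two of the $s_j$ are comparable, so each of these processes is $(0,0)$-aligned.

The Kullback--Leibler divergence between Bernoulli distributions with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$, and $a'(1-a')\ge\kappa/4$ for $a'=c\pm\epsilon$. Hence, for two sign vectors that differ only in coordinate $j$, the distributions of up to $N$ observations have divergence at most $16N\epsilon^2/(k\kappa)=4/9$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/9}<1/2$. For a uniformly random $\xi$, the learner therefore takes the suboptimal decision with probability at least $1/4$ in every round. Each such decision costs $\Delta\epsilon$. So some $\xi$ has regret at least $N\Delta\epsilon/4=\frac\Delta{24}\sqrt{\kappa kN}$.\qed

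\end{document}
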